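# Spurious Valleys with Generalized Edge Refinement for Graph Learning

Claude

*Autonomous unpublished manuscript*

**Résumé** – Apprendre les poids de la puissance $r$-ième d'un graphe a été proposé contre la rareté du gradient. Nous déterminons l'ordre de grandeur de $r$ qui élimine les vallées parasites du problème biniveau avec régularisation laplacienne. Il ne dépend ni de la taille du graphe ni du nombre d'étiquettes de validation, mais il est linéaire, dans le pire cas, en le nombre d'étiquettes d'entraînement.

**Abstract** – Learning edge weights on the $r$-th power of an observed graph has been proposed as a remedy for gradient scarcity in bilevel graph learning. We ask how large $r$ must be for the outer loss to have no spurious valleys when the inner model is the Laplacian regularization. The answer depends neither on the size of the graph nor on the number of validation labels. If every ball of radius $\sigma$ contains six unlabelled nodes, then for $r\ge10\sigma$ every barrier is bounded by the training residual, and there is no barrier when training labels are clamped. With $2|V_{tr}|+4$ unlabelled nodes per ball, all strict sublevel sets are connected. Examples on path graphs show that the linear dependence on $\sigma$ and on $|V_{tr}|$ is necessary.

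## 1 Introduction

In graph-based semi-supervised learning, a few known labels are propagated along the edges of a graph. Let $\mathcal G=(V,E)$ be a connected observed graph, with hop distance $d$ and closed balls $B(v,\sigma)$. Real labels $y$ are given on disjoint nonempty sets $V_{tr}$ (training) and $V_{out}$ (validation). We write $m=|V_{tr}|$ and $U=V\setminus(V_{tr}\cup V_{out})$. The smallest and largest training labels are $y_-$ and $y_+$, and we assume $y_-<y_+$.

*Generalized edge refinement* [5] learns a weight for each pair of nodes with $1\le d(i,j)\le r$. We call such nodes *neighbours*. Let $\mathcal A_r$ be the set of symmetric matrices that are positive on these pairs and zero elsewhere. The case $r=1$ is plain edge refinement. With the Laplacian regularization, the *inner* problem is

$$Y(A)=\arg\min_Y\ \sum_{i\in V_{tr}}(Y_i-y_i)^2+Y^\top L_AY, \tag{1}$$

where $L_A$ is the Laplacian of $A$. Since $\mathcal A_r$ is a cone, the regularization parameter and the normalizing factors have been absorbed into $A$. If $S$ is the diagonal indicator matrix of $V_{tr}$, then

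$$(S+L_A)\,Y(A)=Sy. \tag{2}$$

The *outer* problem is

$$\inf_{A\in\mathcal A_r}F_{out}(A),\qquad F_{out}(A)=\frac1{|V_{out}|}\sum_{u\in V_{out}}\big(Y(A)_u-y_u\big)^2. \tag{3}$$

We write $Y_{out}(A)$ for the restriction of $Y(A)$ to $V_{out}$, and $\delta(A)=\|S(y-Y(A))\|_\infty$ for the *training residual*. The *clamped* model [10] instead minimizes $Y^\top L_AY$ subject to $Y=y$ on $V_{tr}$.

Ghanem, Vaiter and Keriven [5] bounded the hypergradient of an edge by a quantity that decays with its distance to the labels, and proposed taking $r>1$ to shorten these distances. Larger hypergradients do not help, however, if descent leads into a trap. A *spurious valley* is a connected component of a strict sublevel set $\{F_{out}<\alpha\}$ on which the infimum of $F_{out}$ exceeds its global infimum. No continuous descent can leave such a valley, however its hypergradients are rescaled. This raises our question: *which power of the graph removes all spurious valleys?*

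The answer is governed by the local supply of unlabelled nodes. For an integer $\sigma\ge1$, consider the condition

$$H(\sigma,K):\qquad |B(v,\sigma)\cap U|\ge K\quad\text{for all }v\in V.$$

**Remark:** if every node is adjacent in $\mathcal G$ to $K$ unlabelled nodes, then $H(1,K)$ holds. If no two labelled nodes are adjacent in $\mathcal G$ and $|U|\ge K$, then $H(2K-1,K)$ holds, because a ball of that radius either equals $V$ or contains a path with $2K$ nodes.

**Contribution:** under $H(\sigma,6)$ and $r\ge10\sigma$, we prove that every graph can be deformed into a nearly optimal one while $\sqrt{F_{out}}$ rises by at most its training residual plus an arbitrarily small amount. The clamped model then has no spurious valley (Theorem 3.1). Under $H(\sigma,2m+4)$, neither does problem (3) (Theorem 4.1). These results hold on every connected graph. Conversely, $10\sigma$ cannot be lowered below $2\sigma-O(1)$, and $2m+4$ cannot be lowered to $m/40-3$ (Theorems 5.1 and 5.2).

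## 2 Related work

Franceschi et al. [4] learn graphs by bilevel optimization, and Fatemi et al. [3] observed that distant edges receive no supervision. The analysis in [5] concerns the size of the hypergradient at a given graph. Graph powers have also been used to make spectral clustering robust [1]. Landscapes of trainable resistor networks, which are close to the clamped model, are plotted numerically in [6]. We know of no earlier result on the valleys of (3) over a power of the graph.

For neural networks, Venturi et al. [8] and Nguyen [7] exclude spurious valleys when a layer is at least as wide as the number of fitted samples. We borrow their general plan: free some parameters without changing the output, then move the output along a segment. Their spare parameters come from a rank argument. Here the fitted samples are the validation labels, and we use a metric argument in which their number plays no role.

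Abrams and Kenyon [2] use flows to show that a function without interior extrema or ties along edges is harmonic for some positive weights. The first part of Lemma 3.2 is a continuous version of their observation. Greedy separated sets joined by connectors are a standard way to build connected dominating sets [9]. The main new step is Lemma 3.4, which relocates the connectors without ever creating a local extremum.

## 3 Bounding barriers with a constant power

**Theorem 3.1.** *Assume $H(\sigma,6)$ and $r\ge10\sigma$, and let $\varepsilon>0$.*

*(a) For every $z\in[y_-,y_+]^{V_{out}}$, some $A\in\mathcal A_r$ satisfies $\|Y_{out}(A)-z\|_\infty<\varepsilon$ and $\delta(A)<\varepsilon$.*

*(b) Any $A_0,A_1\in\mathcal A_r$ are joined by a continuous path in $\mathcal A_r$ along which $Y_{out}$ stays within $\max(\delta(A_0),\delta(A_1))+\varepsilon$, in sup norm, of the segment $[Y_{out}(A_0),Y_{out}(A_1)]$.*

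*(c) For the clamped model, (b) holds with the bound $\varepsilon$.*

The matrix $S+L_A$ is a nonsingular M-matrix and $(S+L_A)\mathbf 1=S\mathbf 1$. Hence

$$(S+L_A)^{-1}S\ \text{ has nonnegative entries and unit row sums.} \tag{4}$$

All predictions therefore lie in $[y_-,y_+]$, and (a) says that this is the only obstacle to fitting $V_{out}$. As a function of $Y_{out}$, $\sqrt{F_{out}}$ is convex and 1-Lipschitz in sup norm. By (a) and (b), a nearly optimal graph can be reached from any $A$ while keeping

$$\sqrt{F_{out}}\le\sqrt{F_{out}(A)}+\delta(A)+\varepsilon .$$

By (c), the strict sublevel sets of the clamped model are path connected.

To prove the theorem, we first replace paths of graphs by paths of node values. We then describe configurations in which validation values move freely, and show that they can always be reached.

### 3.1 From node values to graphs

A set $T\subset V$ *supports* a vector $h\in\mathbb R^V$ if every node outside $V_{tr}$ has a strictly higher and a strictly lower neighbour in $T$. Let $\mathcal R$ be the open set of vectors supported by $V$. These vectors attain their extrema only on $V_{tr}$.

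A *state* is a pair $(h,C)$, where $h\in\mathcal R$, $C$ lies in the closure of $\mathcal A_r$, and $L_Ch=0$ outside $V_{tr}$. Its *defect* is $\|L_Ch-S(y-h)\|_\infty$.

**Lemma 3.2.** *There is a continuous map $a:\mathcal R\to\mathcal A_r$ with $L_{a(h)}h=0$ outside $V_{tr}$. For every state $(h,C)$ of defect $\Delta$ and every $\eta>0$,*

$$\|Y(C+\eta\, a(h))-h\|_\infty\le\Delta+\eta\|L_{a(h)}h\|_\infty. \tag{5}$$

*Proof.* Fix $h^*\in\mathcal R$. From each $v\notin V_{tr}$, choose a strictly ascending and a strictly descending path to $V_{tr}$. They remain strictly monotone for $h$ near $h^*$.

Start with unit weights, and let $b_v$ be the resulting Laplacian of $h$ at $v$. For each $v\notin V_{tr}$, add $|b_v|/|h_i-h_j|$ to every edge $ij$ of its ascending path if $b_v\ge0$, and of its descending path otherwise. This cancels $b_v$ and leaves the Laplacian unchanged at the other nodes outside $V_{tr}$. The resulting weights are continuous in $h$ near $h^*$. Since the required equation is linear in the weights, a partition of unity gives $a$.

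For $A=C+\eta\, a(h)$, equation (2) gives

$$(S+L_A)(Y(A)-h)=S(y-h)-L_Ch-\eta L_{a(h)}h.$$

The right side vanishes outside $V_{tr}$, so (4) yields (5). □

Suppose a continuous path of states $(h_t,C_t)$ joins $(Y(A_0),A_0)$ to $(Y(A_1),A_1)$ with defect at most $\Delta$. For small $\eta$, compactness and (5) show that the graphs $C_t+\eta\, a(h_t)$ predict $h_t$ within $\Delta+\varepsilon$. Decreasing $\eta$ to zero at both ends joins this path to $A_0$ and $A_1$ with the same bound. It thus suffices to construct paths of states.

### 3.2 Two rails

Fix a maximal set $x_1,\dots,x_J$ of nodes at pairwise distance greater than $2\sigma$. The balls $B(x_j,\sigma)$ are disjoint, and we call them *cells*. A *rail* consists of one unlabelled node from each cell.

Every node is within $2\sigma$ of some $x_j$, so every node outside a rail has a neighbour in it. Since $\mathcal G$ is connected, the $x_j$ are connected by steps of length at most $4\sigma+1$. A rail is therefore connected by steps of length at most $6\sigma+1\le r$. Given a *root* $v\in V_{tr}$, we can thus order a rail so that each of its nodes is a neighbour of $v$ or of an earlier node.

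A *frame* consists of two disjoint rails $W^+,W^-$, with roots $v^+,v^-$ and such orderings. A vector $h$ *fits* the frame if

$$h(v^+)>h(w_1^+)>\dots>h(w_J^+)>h(i)>h(w_J^-)>\dots>h(w_1^-)>h(v^-) \tag{6}$$

for every $i\notin V_{tr}\cup W^+\cup W^-$. The rails and roots then support $h$. The vectors fitting a given frame form a convex set.

**Lemma 3.3.** *Let $T$ support $h$. Consider a frame whose rails avoid $T$ and whose roots $v^+,v^-$ maximize and minimize $h$. Then $h$ can be deformed within $\mathcal R$ to fit this frame, changing only its values on the rails.*

*Proof.* Choose decreasing targets below $h(v^+)$ and above all values outside $V_{tr}$. Raise $w_1^+,w_2^+,\dots$ to these targets in turn. A node that has started to move keeps its lower neighbour in $T$, and has the root or an earlier rail node as a higher neighbour. All other nodes outside $V_{tr}$ keep both their neighbours in $T$. Then lower $W^-$ in the same way. □

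### 3.3 Making room for the rails

Lemma 3.3 needs a support that leaves room in every cell. The difficulty is that all nodes of a cell may be indispensable, each being the only higher or lower neighbour of some distant node. Call $h$ *tie-free* if $h_i\ne h_j$ whenever $i\ne j$ and $i\notin V_{tr}$.

**Lemma 3.4.** *Let $h\in\mathcal R$ be tie-free, and let $U'\subset U$ have at least six nodes in every ball of radius $\sigma$. Changing only values on $U'$, one can deform $h$ within $\mathcal R$ until it has a support meeting every such ball in at most four nodes.*

*Proof.* **Centres.** Scan the nodes in order of decreasing value, and select a node if no selected node lies within $2\sigma$ of it. Call the selected nodes *upper centres*. They are more than $2\sigma$ apart, and every node is within $2\sigma$ of an upper centre that is at least as high.

A *peak* is an upper centre outside $V_{tr}$ with no strictly higher upper centre within distance $r$. Since $h$ is tie-free, distinct peaks are more than $r$ apart. For the same reason, every node outside $V_{tr}$ that is not a peak has a strictly higher upper centre as a neighbour.

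For each peak $c$, choose a strictly higher neighbour, called its *connector*. Choose an upper centre $c'$ within $2\sigma$ of the connector and at least as high. Then

$$h(c')>h(c),\qquad r<d(c,c')\le r+2\sigma.$$

Let $g$ be the node at distance $3\sigma$ from $c$ on a shortest path to $c'$ in $\mathcal G$. The *zone* of $c$ is $B(g,\sigma)$. Its nodes are within $4\sigma$ of $c$, and within $\sigma+(r+2\sigma-3\sigma)=r$ of $c'$. Zones of distinct peaks are more than $r-8\sigma\ge2\sigma$ apart.

Applying the same construction to $-h$ defines *lower centres* and *pits*, with their connectors and zones. All these objects are now fixed. A node that is both a peak and a pit is counted once in each role.

**Invariant.** Initially all peaks and pits are *open*. We close them one at a time. To close $c$, we move one node of its zone to a value strictly between $h(c)$ and $h(c')$, and call that node the *relay* of $c$. At each stage, let $T$ consist of all centres, all relays, and the connectors of open peaks and pits. The next relay is always chosen in $U'\setminus T$.

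At each stage $T$ supports the current vector. Indeed, only relays have moved, and each relay lies strictly between its neighbours $c$ and $c'$. Any other node outside $V_{tr}$ has a higher neighbour in $T$: its connector or relay if it is a peak, and an upper centre otherwise. Lower neighbours are found symmetrically.

The vector also stays in $\mathcal R$ during each move. The moving node is outside $T$, so no other node relies on it. Its initial and final values both lie strictly between the smallest and largest values of its neighbours in $T$, and so do all intermediate values.

**A move is always available.** Suppose $N\ge1$ peaks and pits are open. The zone of an open peak has diameter at most $2\sigma$. It contains at most one upper centre, at most one lower centre, at most one relay of a pit, and no relay of a peak. It therefore contains at least three nodes of $U'$ that are neither centres nor relays. The same holds for an open pit.

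A node belongs to at most two zones, so the open zones together contain at least $3N/2$ such nodes. At most $N$ of them are connectors of open peaks or pits. One of them thus lies outside $T$ and can serve as the next relay.

When everything is closed, $T$ is the union of four sets: upper centres, lower centres, relays of peaks and relays of pits. Within each set, distances exceed $2\sigma$. □

### 3.4 Proof of Theorem 3.1

**(a)** Take a frame rooted at training nodes with labels $y_+$ and $y_-$. Set $h=y$ on $V_{tr}$, and prescribe arbitrary values in $(y_-,y_+)$ at the other nodes outside the rails. Rail values can then be chosen to satisfy (6). The state $(h,0)$ has defect zero, so $Y(\eta\, a(h))\to h$ as $\eta\to0$ by (5). This proves (a).

**(b)** The vector in (a) can be chosen tie-free. Thus, for $i\ne j$ with $i\notin V_{tr}$, the rational function $Y(A)_i-Y(A)_j$ is not identically zero. After moving $A_0$ and $A_1$ along arbitrarily short segments, we may assume that their predictions are tie-free.

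Let $A$ be either graph, and let $h=Y(A)$. Outside $V_{tr}$, each value of $h$ is a positively weighted average of its neighbours' values. Hence $h\in\mathcal R$, and $(h,A)$ is a state of defect zero. Choose training nodes $v^+,v^-$ maximizing and minimizing $h$. By (2), $y(v^+)\ge h(v^+)$ and $y(v^-)\le h(v^-)$. We proceed in three steps.

1. Keeping $h$ fixed, shrink the weights linearly from $A$ to $0$. The defect grows to $\delta(A)$.
2. Apply Lemma 3.4 with $U'=U$. Each cell now has two unlabelled nodes outside the support. By Lemma 3.3, make $h$ fit a frame on these nodes with roots $v^\pm$. The defect does not change.
3. Move the training values linearly to their labels. The root $v^+$ does not fall and $v^-$ does not rise, so (6) persists. The defect decreases to zero.

Without changing any validation value, we have reached a *terminal* state: $C=0$, $h=y$ on $V_{tr}$, and $h$ fits a frame.

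It remains to join the two terminal states. Their frames use at most four unlabelled nodes of each cell, so there are two further disjoint rails avoiding both. Root these at nodes with labels $y_+$ and $y_-$. Lemma 3.3 makes both vectors fit this same frame, and we join them by a segment. The defect stays zero, and the validation values follow $[Y_{out}(A_0),Y_{out}(A_1)]$. Section 3.1 now gives (b).

**(c)** If $h\in\mathcal R$ equals $y$ on $V_{tr}$, the clamped prediction of $a(h)$ is exactly $h$. As in (b), graphs with tie-free predictions are therefore dense. If $A$ is such a graph with clamped prediction $h$, this prediction is constant on the segment from $A$ to $a(h)$. Step 2 and the joining of terminal states give a path $h_t$ in $\mathcal R$ that equals $y$ on $V_{tr}$. Then $a(h_t)$ completes the required path. □

The proof of (a) also shows a cost of taking powers. Under $H(\sigma,K)$, the two rails contain at most $2|U|/K$ nodes. Nearly optimal graphs can approximate arbitrary predictions in $[y_-,y_+]$ on all other unlabelled nodes.

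## 4 Removing all spurious valleys

The residual in Theorem 3.1 comes from Step 1, which switches off the currents flowing between training nodes. With more unlabelled nodes, these currents can be kept until the rails are in place.

**Theorem 4.1.** *Assume $H(\sigma,2m+4)$ and $r\ge10\sigma$. Then Theorem 3.1(b) holds with the bound $\varepsilon$. Consequently, every strict sublevel set of $F_{out}$ is path connected, and there is no spurious valley.*

*Proof.* It suffices to replace Steps 1–3 by a path of states of defect zero. Let $h=Y(A)$ be tie-free, and choose $v^\pm$ as before.

**Rerouting the current.** Orient each edge with $h_i>h_j$ from $i$ to $j$, and give it the flow $A_{ij}(h_i-h_j)$. This acyclic flow has divergence $S(y-h)$. Decomposing it into paths expresses $S(y-h)$ as a nonnegative combination of vectors $\mathbf e_i-\mathbf e_j$, where $i,j\in V_{tr}$ are joined by a strictly descending path. These vectors lie in a space of dimension $m-1$. By Carathéodory's theorem for cones, at most $m-1$ of them suffice.

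Route each retained term along a strictly descending path with the fewest edges, and let $f$ be the resulting flow. Such a path has no chord, since a chord would shorten it. The nodes of a ball of radius $\sigma$ are pairwise neighbours, so each path meets the ball in at most two nodes.

Set $C_{ij}=C_{ji}=f_{ij}/(h_i-h_j)$ where $f_{ij}>0$, and zero elsewhere. Then $L_Ch=S(y-h)$, so moving linearly from $A$ to $C$ keeps the defect zero.

**Building the frame.** Let $U'$ be the set of unlabelled nodes on none of the paths. Each ball of radius $\sigma$ contains at least $2m+4-2(m-1)=6$ of them. By Lemmas 3.4 and 3.3, we can make $h$ fit a frame with roots $v^\pm$, changing only values on $U'$. This leaves $L_Ch$ unchanged.

**Draining the current.** While $f\ne0$, take a maximal directed path in its support, say from $i$ to $j$. Node $i$ has no inflow and node $j$ has no outflow. Both have nonzero divergence and thus belong to $V_{tr}$.

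Subtract $t$ from the flow along this path, raise $h_i$ by $t$, and lower $h_j$ by $t$. Increase $t$ until an edge is emptied. The divergence remains $S(y-h)$. No difference of $h$ along an edge carrying flow decreases, so the weights $C$, defined by the same formula, vary continuously and stay nonnegative.

The root $v^+$ never has inflow, so it is never lowered. Likewise $v^-$ is never raised. Hence (6) persists. After finitely many rounds $f=0$, and the state is terminal. The rest of the proof of Theorem 3.1(b) applies unchanged.

Finally, let $F_{out}(A_0),F_{out}(A_1)<\alpha$. The loss is convex and continuous in $Y_{out}$, so the whole path lies in $\{F_{out}<\alpha\}$ when $\varepsilon$ is small. □

The last step applies to any finite convex outer loss.

## 5 Persistence of spurious valleys

Both examples take $\mathcal G$ to be a path, cut into *blocks* of $r$ consecutive nodes. The $x$-th nodes of all blocks form *lane* $x$. Nodes of one block are neighbours, and so are consecutive nodes of a lane. No node to the left of a block is a neighbour of a node to its right. We write $\Phi=|V_{out}|F_{out}$.

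### 5.1 The power must grow with $\sigma$

**Theorem 5.1.** *For every $r\ge3$, there is a labelled path with $m=2$ satisfying $H(\lceil r/2\rceil+7,8)$ for which $\inf F_{out}=0$ and some spurious valley contains graphs with arbitrarily small training residual.*

*Proof.* Arrange the following blocks from left to right, with three unlabelled blocks between consecutive ones and at both ends:

- two blocks with a training node in lane 3, labelled $+1$ and $-1$;
- a *gate* block made of validation nodes, where the node $g_1$ in lane 1 has label $+1$, the node $g_2$ in lane 2 has label $-1$, and the others have label $0$;
- $2M$ blocks with a validation node in lane 3, half labelled $+1$ and half $-1$, where $M=90000$.

Every node is within $\lceil r/2\rceil$ of a run of at least nine unlabelled nodes, which gives the stated condition $H$.

Attach each positively labelled node outside the gate to lane 1 within its block, and each negatively labelled one to lane 2. Together with these lanes, this gives two disjoint trees. Put weight $\eta$ on their edges, $\eta^2$ on the edges from the other gate nodes to $g_1$ and $g_2$, and $\eta^3$ elsewhere.

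A vector equal to $\pm1$ on the two trees shows that the minimum in (1) is $O(\eta^2)$. As $\eta\to0$, the predictions therefore tend to $\pm1$ on the trees. By (2), they tend to $0$ on the rest of the gate. Thus $\Phi\to0$. Exchanging the roles of lanes 1 and 2 gives graphs with $\Phi\to8$. In both cases $\delta\to0$.

Let $\Sigma=\{\Phi<8.1\}$. By the maximum principle, values to the right of the gate lie between its smallest and largest values. Since $M(0.01)^2=9$, every graph in $\Sigma$ has a gate value above $0.99$ and one below $-0.99$. Consider

$$O=\{A\in\Sigma:\ Y_{g_1}\le-0.99,\ Y_{g_2}\ge0.99\}.$$

On $O$, these two nodes contribute more than $7.92$ to $\Phi$. All other gate values then lie in $(-1/2,1/2)$, so both inequalities defining $O$ must be strict. Hence $O$ is open and closed in $\Sigma$. It contains the second family for small $\eta$, and $\Phi>7.92$ throughout $O$. □

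### 5.2 The power must grow with the number of training labels

**Theorem 5.2.** *For every $r\ge80$, there is a labelled path with $m=4(r-1)$ that satisfies $H(\sigma,\sigma-2)$ for all $3\le\sigma<r$ and has a spurious valley.*

No constant power therefore suffices for problem (3), even when labels are sparse, and the residual term in Theorem 3.1 cannot be dropped. Taking $\sigma=\lfloor r/10\rfloor$ shows that Theorem 4.1 fails with $m/40-3$ in place of $2m+4$. The idea is to fill certain blocks with currents between training nodes, leaving no room for a rail.

*Proof.* Let $p=r-1$, $\theta=1/(10m)$ and $\eta=\theta/(4m)$, and take $9p$ blocks. For $1\le k\le2p$, place three nodes in the lane congruent to $k$ modulo $r$:

- a training node $t_k$ with label $k-1$, in block $3k$;
- a training node $s_k$ with label $k+1$, in block $3(k+p)$;
- a validation node $u_k$, in block $3(k+p)+1$ if $k\le p$ and in block $3k-1$ otherwise.

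The label of $u_k$ is $k$, except that $u_{2p}$ has label $2p+\eta$. Two consecutive blocks contain at most three labelled nodes, which gives the conditions $H$. Since $H(8,6)$ holds, Theorem 3.1(a) gives $\inf\Phi=0$.

For $v\in\{s_k,t_k\}$, write $e_v=Y_v-k$. Define

$$\Sigma=\{\Phi<4\eta^2\},\qquad O=\{A\in\Sigma:\ |e_v|\le\theta\text{ for all }v\in V_{tr}\}.$$

On $\Sigma$ we have $|Y_{u_k}-k|<3\eta$ for all $k$.

**The set $O$ is nonempty.** The lane segments spanned by the triples $\{t_k,s_k,u_k\}$ are disjoint. Give weight $M$ to their lane edges and $1/M$ to all other edges, and let $M\to\infty$. A vector equal to $k$ on segment $k$ shows that the minimum in (1) is at most $m+O(1/M)$. Any limit of the predictions is therefore a constant $z_k$ on segment $k$, with $\sum_k\big(2+2(z_k-k)^2\big)\le m=4p$. Thus $z_k=k$ and $\Phi\to\eta^2$.

Now fix $A\in O$. Summing (2) over a set $Q\subset V$ gives

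$$\sum_{v\in Q\cap V_{tr}}(y_v-Y_v)=\sum_{i\in Q,\ j\notin Q}A_{ij}(Y_i-Y_j). \tag{7}$$

For $Q=\{Y\ge\tau\}$, every term on the right is nonnegative. If $\tau\in\mathbb Z+\frac12$, this set contains both or neither of $s_k,t_k$ for each $k$. The total current across such a threshold is then at most $m\theta=1/10$. Moreover,

$$Y_{s_k}\ge Y_{t_k}\quad\text{for all }k, \tag{8}$$

since otherwise $\tau=Y_{t_k}$ would make the left side of (7) at most $-1+m\theta<0$.

**The gates are full.** For $k\le p$, call block $3(k+p)$ *gate $k$*. It consists of $s_k$, $t_{k+p}$ and $p-1$ unlabelled nodes. For $k<l<k+p$, node $t_l$ is to its left and $s_l$ is to its right.

We claim that the gate has a value in $I_l=[l-\frac12,l+\frac12)$. Suppose not, and let $Q$ be the set of nodes to its right with values in $I_l$. The only training node in $Q$ is $s_l$, so the left side of (7) is at least $1-\theta$. Every positive term on the right crosses the threshold $l-\frac12$, so the right side is at most $1/10$. This is a contradiction.

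There are $p-1$ disjoint intervals $I_l$, and none contains the value of $s_k$ or $t_{k+p}$. All unlabelled nodes of gate $k$ therefore have values in $[k+\frac12,k+p-\frac12)$.

**The training values are pinned.** By the maximum principle, $Y_{u_k}$ is at least the minimum of $Y$ over gate $k$ and the training nodes to its right. All these nodes except $s_k$ have values at least $k+\frac12>Y_{u_k}$. Arguing symmetrically on the left, we obtain

$$Y_{s_k}\le Y_{u_k},\qquad Y_{t_{k+p}}\ge Y_{u_{k+p}}\qquad(1\le k\le p). \tag{9}$$

By (8) and (9), $e_v<3\eta$ on the lower $p$ pairs and $e_v>-3\eta$ on the upper $p$ pairs. Equation (7) with $\tau=p+\frac12$ shows that the sum of $e_v$ over the upper pairs is nonpositive. With $Q=V$, it shows that the total sum is zero, so the sum over the lower pairs is nonnegative. It follows that $|e_v|\le3m\eta<\theta$ for all $v$. Hence $O$ is open and closed in $\Sigma$.

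Finally, (7) with $\tau=2p-\frac12$ gives $e_{s_{2p}}+e_{t_{2p}}\le0$. By (8) and (9), $Y_{u_{2p}}\le Y_{t_{2p}}\le2p$. Thus $\Phi\ge\eta^2$ on $O$, and every component of $O$ is a spurious valley. □

## 6 Conclusion

We determined the worst-case order of the power that removes spurious valleys from generalized edge refinement with the Laplacian regularization. A constant local supply of unlabelled nodes suffices for clamped labels, and bounds barriers by the training residual in general. Removing every valley requires a supply linear in the number of training labels, whatever the number of validation labels.

These results concern scalar labels and unrestricted positive weights. They do not imply that hypergradient descent converges quickly, since the loss can stay flat while the rails are built. Open questions include the best constant between 2 and 10 in front of $\sigma$, the effect of bounds on the weights, and vector-valued labels.
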